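\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\setA{\mathscr{A}}
\newcommand\tA{\tilde{A}}
\newcommand\tB{\tilde{B}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[On Kozyakin's spectrum maximizing products]{On Kozyakin's pair of spectrum maximizing products: a short proof via rank-one projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozyakin found a family of pairs $\{A,B\}$ of $2{\times}2$ matrices, depending on a parameter $\varkappa>1$, for which both $BAA$ and $BBA$ are spectrum maximizing when $\varkappa\le\varkappa_{\max}\approx1.447892$. His proof exhibits invariant convex dodecagons, which are verified by a series of symbolic computations. We give a short proof of this theorem for the same dodecagons and the whole range of their parameters. After normalization, each mixed product of three factors is a convex combination of the identity and a rank-one projection. This reduces both convexity and invariance to the values of two linear functionals at two points each. The same four numbers show that the bound $\varkappa_{\max}$ is sharp.
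\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

The \emph{joint spectral radius} of a finite set $\setA$ of real $d{\times}d$ matrices, introduced by Rota and Strang~\cite{RS}, is the number
\[
 \rho(\setA)=\lim_{n\to\infty}\ \max_{M_{1},\ldots,M_{n}\in\setA}\|M_{n}\cdots M_{1}\|^{1/n}.
\]
By the theorem of Berger and Wang~\cite{BW}, it equals the generalized spectral radius of~$\setA$. Write $\rho(M)$ for the spectral radius of a matrix $M$. For every product $M$ of $n$ factors from $\setA$ and every operator norm, the definition gives
\begin{equation}\label{eq:bounds}
 \rho(M)^{1/n}\le\rho(\setA)\le\max_{X\in\setA}\|X\|.
\end{equation}

\begin{definition}
The product $M$ is \emph{spectrum maximizing} if the left inequality in~\eqref{eq:bounds} is an equality. A norm is \emph{extremal} if the right one is.
\end{definition}

Spectrum maximizing products need not exist~\cite{BM}, and when they exist they need not be unique up to powers and cyclic permutations. Bochi and Laskawiec~\cite{BL} found an open set of pairs of $2{\times}2$ matrices for which $AABABB$ and $BBABAA$ are both spectrum maximizing. Kozyakin~\cite{Koz} then gave pairs with the spectrum maximizing products $BAA$ and $BBA$, which differ even in the number of factors~$A$.

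The theorem that establishes this, \cite[Thm.~3.7]{Koz}, says that a certain dodecagon is the unit ball of an extremal norm. The only proof known to us is the original one, whose symbolic transformations were carried out with computer algebra. It uses fifteen determinants to locate the vertices. Eight coordinates and four further inequalities give invariance. Six more inequalities, compared with the previous ones, give convexity.

The purpose of this note is to replace that verification by one observation. Each vertex $v_{i}$ of the dodecagon is fixed by a normalized triple product $P_{i}$, and
\[
 P_{i}x=\eps x+(1-\eps)f_{i}(x)v_{i},\qquad 0<\eps<1,
\]
for a linear functional $f_{i}$. The condition $0\le f_{i}(v_{i\pm1})\le1$ then serves two purposes. It makes the polygon convex at $v_{i}$, and it makes $P_{i}$ map the two neighbors of $v_{i}$ into the polygon. Every inclusion needed for invariance is either trivial or of this kind, and the numbers $f_{i}(v_{i\pm1})$ take only four values.

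The matrices and the dodecagon are Kozyakin's, and the method of invariant polytopes on which his construction rests is developed in~\cite{GP13}. The functionals $f_{i}$ are left leading eigenvectors. Their use for scaling several cycles of vertices against each other is due to Guglielmi and Protasov~\cite[Sect.~3]{GP16}, whose conditions involve the images of the vertices under products of all lengths. What we add is that, for Kozyakin's matrices, it suffices to test adjacent vertices. No result of these papers is used in the proofs.

The theorem and its converse are stated in Section~\ref{sec:main}. Section~\ref{sec:example} describes the triple products and formulates the one lemma that we need. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:comments} treats the remaining assertions of~\cite{Koz} on spectrum maximizing products.

\section{Main result}\label{sec:main}

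For $\varkappa>1$, let $\setA=\{A,B\}$, where
\begin{equation}\label{eq:AB}
 A=\begin{pmatrix}0&-1/\varkappa\\ \varkappa&-1\end{pmatrix},\qquad
 B=\begin{pmatrix}0&-\varkappa\\ 1/\varkappa&-1\end{pmatrix}.
\end{equation}
Put
\[
 r=\varkappa^{2/3},\qquad c=\frac{\varkappa}{1+\varkappa^{2}},\qquad
 m=\frac{1}{1-c^{2}}=\frac{(\varkappa^{2}+1)^{2}}{\varkappa^{4}+\varkappa^{2}+1},
\]
and normalize the matrices by $\tA=A/r$, $\tB=B/r$. The numbers $r$ and $m$ are the bounds $\mu_{1}(\varkappa)$ and $\mu_{2}(\varkappa)$ of~\cite{Koz}. As $\varkappa$ grows from $1$ to $\infty$, the number $r$ increases from $1$ to $\infty$, while $m$ decreases from $4/3$ to $1$. So $r\le m$ exactly when $\varkappa\le\varkappa_{\max}$, where $\varkappa_{\max}\approx1.447892$ is the unique root of the equation $r=m$.

Given a scaling parameter $\mu>0$, define the vectors
\begin{equation}\label{eq:vertices}
\begin{gathered}
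 v_{1}=\mu\,(1,c),\qquad v_{2}=(1,0),\\
 v_{3}=-\tA v_{1},\quad v_{4}=-\tA v_{2},\quad v_{5}=-\tA v_{3},\quad v_{6}=-\tB v_{4},
\end{gathered}
\end{equation}
and extend the sequence to all integer indices by $v_{i+6}=-v_{i}$. Vectors are columns, although we write their coordinates in a line. We shall see that the closed polygonal line $v_{1}v_{2}\ldots v_{12}$ is always simple and surrounds the origin. Let $S$ be the closed region bounded by it.

\begin{theorem}[Kozyakin]\label{thm:main}
Let $1<\varkappa\le\varkappa_{\max}$ and $r\le\mu\le m$. Then $S$ is a convex centrally symmetric dodecagon with vertices $v_{1},\ldots,v_{12}$, and
\[
 \tA S\subseteq S,\qquad \tB S\subseteq S.
\]
Consequently, $S$ is the unit ball of an extremal norm for $\setA$, we have $\rho(\setA)=\varkappa^{2/3}$, and both $BAA$ and $BBA$ are spectrum maximizing.
\end{theorem}

The proof also yields a converse. Its first assertion is not contained in~\cite{Koz}, where $\varkappa_{\max}$ appears only as the limit of one particular construction.

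\begin{theorem}\label{thm:sharp}
If $\varkappa>\varkappa_{\max}$, then neither $BAA$ nor $BBA$ is spectrum maximizing. If $1<\varkappa\le\varkappa_{\max}$ and $S$ is the unit ball of an extremal norm, then $r\le\mu\le m$.
\end{theorem}

\section{Basic construction}\label{sec:example}

In this section $\varkappa>1$ and $\mu>0$ are arbitrary, and $\eps=\varkappa^{-4}\in(0,1)$.

\subsection{Vertices and triple products}
The matrices $A$ and $B$ have trace $-1$ and determinant $1$. Hence $A^{3}=B^{3}=I$, that is, $\tA^{3}=\tB^{3}=\varkappa^{-2}I$. Multiplying out and using $(\varkappa-1/\varkappa)/\varkappa^{2}=(1-\eps)c$, we get
\begin{equation}\label{eq:triple}
 \tB\tA\tA=\begin{pmatrix}1&0\\(1-\eps)c&\eps\end{pmatrix},\qquad
 \tB\tB\tA=\begin{pmatrix}1&-(1-\eps)c\\0&\eps\end{pmatrix}.
\end{equation}
These matrices have spectral radius $1$, and they fix $v_{1}$ and $v_{2}$, respectively.

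Let $(X_{i})$ be the $6$-periodic sequence with $X_{1}=X_{2}=X_{3}=\tA$ and $X_{4}=X_{5}=X_{6}=\tB$. Then
\begin{equation}\label{eq:step}
 v_{i+2}=-X_{i}v_{i}\qquad\text{for all } i.
\end{equation}
Indeed, for $i=1,\ldots,4$ this is the definition~\eqref{eq:vertices}, and for $i=5,6$ it says that $\tB\tA\tA v_{1}=v_{1}$ and $\tB\tB\tA v_{2}=v_{2}$. The products $P_{i}=X_{i+4}X_{i+2}X_{i}$ are listed in the following table. Its last row shows the result of replacing the leftmost factor of $P_{i}$ by the other matrix.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
 i&1&2&3&4&5&6\\ \hline
 P_{i}&\tB\tA\tA&\tB\tB\tA&\tA\tB\tA&\tA\tB\tB&\tA\tA\tB&\tB\tA\tB\\
 \text{replaced}&\varkappa^{-2}I&P_{3}&P_{2}&\varkappa^{-2}I&P_{6}&P_{5}
\end{array}
\end{equation}
Thus the replacement always gives a scalar matrix or a neighbor of $P_{i}$.

From~\eqref{eq:vertices} we find
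\begin{equation}\label{eq:coord}
 v_{-1}=\frac{\mu\varkappa}{r^{2}}\,(c,1),\quad
 v_{0}=r\Bigl(1,\frac1\varkappa\Bigr),\quad
 v_{3}=\frac{\mu}{r}\Bigl(\frac{c}{\varkappa},c-\varkappa\Bigr),\quad
 v_{4}=\Bigl(0,-\frac{\varkappa}{r}\Bigr).
\end{equation}
So $v_{-2}=-v_{4}$ points straight up and $v_{4}$ points straight down. The vectors $v_{-1},\ldots,v_{3}$ lie in the open right half-plane and have the decreasing slopes
\[
 1/c>1/\varkappa>c>0>-\varkappa^{3}.
\]
Therefore $v_{1},\ldots,v_{12}$ go once clockwise around the origin, and $S$ is a simple polygon, the union of the triangles $\co\{0,v_{i},v_{i+1}\}$.

\subsection{The role of the scaling parameter}
The parameter $\mu$ enters the proof only through the four numbers in the next lemma.

\begin{lemma}\label{lem:key}
For every $i$ there is a linear functional $f_{i}$ with $f_{i}(v_{i})=1$ such that
\begin{equation}\label{eq:proj}
 P_{i}x=\eps x+(1-\eps)f_{i}(x)v_{i},\qquad x\in\mathbb{R}^{2}.
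\end{equation}
Its values at the neighbors of $v_{i}$ are
\begin{equation}\label{eq:values}
 \bigl(f_{i}(v_{i-1}),\,f_{i}(v_{i+1})\bigr)=
 \begin{cases}
 \bigl(r/\mu,\ 1/\mu\bigr)&\text{for odd } i,\\[2pt]
 \bigl(\mu/m,\ \mu/(rm)\bigr)&\text{for even } i.
 \end{cases}
\end{equation}
\end{lemma}

Since $r>1$, the hypothesis $r\le\mu\le m$ of Theorem~\ref{thm:main} is equivalent to
\begin{equation}\label{eq:cond}
 0<f_{i}(v_{i+1})<f_{i}(v_{i-1})\le1\qquad\text{for all } i.
\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}
By~\eqref{eq:triple}, formula~\eqref{eq:proj} holds for $i=1,2$ with
\[
 f_{1}(x)=x_{1}/\mu,\qquad f_{2}(x)=x_{1}-cx_{2}.
\]
Clearly $f_{1}(v_{1})=f_{2}(v_{2})=1$. The values~\eqref{eq:values} for $i=1,2$ are read off from~\eqref{eq:vertices} and~\eqref{eq:coord}; for $f_{2}(v_{3})$ use $c/\varkappa+c\varkappa=1$.

Since $P_{i+2}=X_{i}P_{i}X_{i}^{-1}$ and $v_{i+2}=-X_{i}v_{i}$, the rule $f_{i+2}=-f_{i}\circ X_{i}^{-1}$ extends~\eqref{eq:proj} and the equality $f_{i}(v_{i})=1$ to all $i$. Formula~\eqref{eq:proj} determines $f_{i}$, so $f_{i+6}=-f_{i}$. Hence the pair
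\[
 E_{i}=\bigl(f_{i}(v_{i+1}),\,f_{i+1}(v_{i})\bigr)
\]
is $6$-periodic in $i$. The same rule and~\eqref{eq:step} give $E_{i+2}=E_{i}$ whenever $X_{i}=X_{i+1}$, which is the case for $i=1,2,4,5$. Thus $E_{5}=E_{1}=E_{3}$ and $E_{2}=E_{4}=E_{6}$. So the numbers $f_{i}(v_{i\pm1})$ depend only on the parity of $i$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
By~\eqref{eq:cond}, the two triangles $\co\{0,v_{i},v_{i\pm1}\}$ lie in the half-plane $f_{i}\le1$. Its boundary line passes through $v_{i}$ and misses $v_{i+1}$. So the interior angle of the simple polygon $S$ at each $v_{i}$ is less than $\pi$, and $S$ is convex.

Let $Y\in\{\tA,\tB\}$. By~\eqref{eq:step}, $Yv_{i+4}=YX_{i+2}X_{i}v_{i}$. By~\eqref{eq:table}, the matrix $YX_{i+2}X_{i}$ is either $\varkappa^{-2}I$ or $P_{j}$ with $|j-i|\le1$. In the first case $Yv_{i+4}=\varkappa^{-2}v_{i}\in S$. In the second case $0<f_{j}(v_{i})\le1$, and
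\[
 Yv_{i+4}=\eps v_{i}+(1-\eps)f_{j}(v_{i})v_{j}\in\co\{0,v_{i},v_{j}\}\subseteq S.
\]
Thus $Y$ maps every vertex into $S$, whence $YS\subseteq S$.

In the norm with unit ball $S$ we now have $\|A\|,\|B\|\le r$. On the other hand, $\rho(BAA)=\rho(BBA)=r^{3}$ by~\eqref{eq:triple}. So both inequalities in~\eqref{eq:bounds} are equalities for these two products. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
The limiting argument below is the one used in~\cite[proof of Thm.~2]{GP16}. Let $\Pi_{i}$ be the projection $x\mapsto f_{i}(x)v_{i}$. By~\eqref{eq:proj},
\[
 P_{i}^{n}=\eps^{n}I+(1-\eps^{n})\Pi_{i}\to\Pi_{i}\qquad\text{as } n\to\infty.
\]
Since $\tB\tA v_{2}=v_{6}=-v_{0}$, we have
\[
 \Pi_{2}\Pi_{1}\tB\tA v_{2}=-f_{1}(v_{0})f_{2}(v_{1})v_{2}=-\frac{r}{m}\,v_{2}.
\]
If $\varkappa>\varkappa_{\max}$, then $r/m>1$. By continuity of the spectral radius, $\rho(P_{2}^{n}P_{1}^{n}\tB\tA)>1$ for large $n$. Hence $\rho(\setA)>r=\rho(BAA)^{1/3}=\rho(BBA)^{1/3}$.

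If $1<\varkappa\le\varkappa_{\max}$, then $\rho(\setA)=r$ by Theorem~\ref{thm:main}. In an extremal norm we therefore have $\|P_{i}\|\le1$, and so $\|\Pi_{i}\|\le1$. If the unit ball of this norm is $S$, then all $v_{i}$ are unit vectors, and $f_{i}(v_{i-1})\le\|\Pi_{i}v_{i-1}\|\le1$. By~\eqref{eq:values}, this means $r\le\mu\le m$. \qed

\section{Notes and comments}\label{sec:comments}

\begin{remark}\label{rem:normal}
The special form~\eqref{eq:AB} is only a choice of basis. Let $A'$ and $B'$ be real $2{\times}2$ matrices with trace $-1$ and determinant $1$, and suppose that $\tr(B'B'A')=\varkappa^{2}+\varkappa^{-2}$ for some $\varkappa>1$. Choose $w\ne0$ with $B'B'A'w=\varkappa^{2}w$. As $(B')^{3}=I$, this means $A'w=\varkappa^{2}B'w$. Put $u=A'w/\varkappa=\varkappa B'w$. The vectors $w,u$ form a basis, because $A'$ has no real eigenvalues. The Cayley--Hamilton theorem gives
\[
 A'u=-w/\varkappa-u,\qquad B'u=-\varkappa w-u.
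\]
So in this basis $A'$ and $B'$ take the form~\eqref{eq:AB}. Consequently, $B'A'A'$ and $B'B'A'$ are spectrum maximizing if and only if $\varkappa\le\varkappa_{\max}$.
\end{remark}

\begin{remark}
A second family considered in~\cite{Koz} is
\[
 A'=\begin{pmatrix}\cos\varphi&-s^{-1}\sin\varphi\\ s\sin\varphi&\cos\varphi\end{pmatrix},\qquad
 B'=\begin{pmatrix}\cos\varphi&-s\sin\varphi\\ s^{-1}\sin\varphi&\cos\varphi\end{pmatrix},
\]
with $\varphi=2\pi/3$ and $s>1$. It is handled there by a separate computer calculation. For these matrices $\tr(B'B'A')=2+\frac34(s-1/s)^{2}$, so Remark~\ref{rem:normal} applies with
\[
 \varkappa-1/\varkappa=\tfrac{\sqrt3}{2}\,(s-1/s).
\]
The value $\varkappa_{\max}$ corresponds to $s\approx1.528580$, the bound reported in~\cite[Sect.~5]{Koz}. Hence that bound is sharp as well.
\end{remark}

\begin{remark}
Kozyakin arrived at his example through a general symmetry principle~\cite[Thm.~2.5 and Cor.~2.6]{Koz}. We did not need it, but we recall it with its original argument for completeness. Suppose that a similarity $\tau(X)=T^{-1}XT$ interchanges two distinct matrices $A$ and $B$, and let $M$ be a product of $p$ factors $A$ and $q$ factors $B$. Then $\tau(M)$ has the same spectrum as $M$ and is a product of $q$ factors $A$ and $p$ factors $B$. So it is spectrum maximizing whenever $M$ is. If $p+q$ is odd, then $p\ne q$, and the two products are not cyclic permutations of each other.
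\end{remark}

\section{Conclusion}\label{S:conclusion}

For the matrices~\eqref{eq:AB}, the convexity and the invariance of Kozyakin's dodecagon both follow from the single condition~\eqref{eq:cond} on adjacent vertices. Checking it requires only the two triangular matrices~\eqref{eq:triple} and the coordinates of the vertices. The same condition identifies the exact range: for $\varkappa>1$, the products $BAA$ and $BBA$ are spectrum maximizing if and only if $\varkappa\le\varkappa_{\max}$. We have not determined the joint spectral radius beyond this value.

\begin{thebibliography}{9}

\bibitem{BW}
M.~A. Berger and Y.~Wang, \emph{Bounded semigroups of matrices}, Linear Algebra Appl. \textbf{166} (1992), 21--27.

\bibitem{BL}
J.~Bochi and P.~Laskawiec, \emph{Spectrum maximizing products are not generically unique}, SIAM J. Matrix Anal. Appl. \textbf{45} (2024), 585--600; arXiv:2301.12574.

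\bibitem{BM}
T.~Bousch and J.~Mairesse, \emph{Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture}, J. Amer. Math. Soc. \textbf{15} (2002), 77--111.

\bibitem{GP13}
N.~Guglielmi and V.~Protasov, \emph{Exact computation of joint spectral characteristics of linear operators}, Found. Comput. Math. \textbf{13} (2013), 37--97; arXiv:1106.3755.

\bibitem{GP16}
N.~Guglielmi and V.~Yu. Protasov, \emph{Invariant polytopes of linear operators with applications to regularity of wavelets and of subdivisions}, arXiv:1502.01192 (2015).

\bibitem{Koz}
V.~Kozyakin, \emph{On pairs of spectrum maximizing products with distinct factor multiplicities}, arXiv:2407.10513 (2024).

\bibitem{RS}
G.-C. Rota and W.~G. Strang, \emph{A note on the joint spectral radius}, Indag. Math. \textbf{22} (1960), 379--381.

\end{thebibliography}

\end{document}
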